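# A percolation threshold in nonparametric panel data models with random effects

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask how much can be gained from the random effects covariance when each of $n$ units has $q\ge2$ regressors that move within a ball of radius $\delta$. The criterion is the minimax mean squared error at a point, conditional on the regressors, over a Hölder class of order $s$. It is taken over linear estimators, or over all estimators if the errors are normal. For $s\ge q/2$ we find its order for every panel length and every $\delta\le1$, provided that $n\delta^q$ stays away from one critical value. That value is the threshold of continuum percolation. In sufficiently long panels the polynomial rate of convergence jumps there, for every $s<1+q/2$. For $s=1$, long panels and convergent $n\delta^q$ with a positive limit, we also find the exact constant of the linear minimax risk. It is proportional to a power of a first-passage time constant.

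*Keywords:* Nonparametrics; Panel data models; Random effects; Minimax efficiency; Percolation

*JEL classification:* C14; C23

## 1. Introduction

A basic question about nonparametric panel data models with random effects is how much precision the error covariance can buy. The local linear least squares (LLLS) estimator does not use it, and Lin and Carroll (2000) showed that the obvious weighted version does no better. Ruckstuhl et al. (2000) proposed transforming the data before smoothing. Su and Ullah (2007) extended this idea to a vector of regressors and looked for the best estimator in the resulting two-step class. Wang (2003), Martins-Filho and Yao (2009) and Su et al. (2013) also obtain variance reductions, and Chen et al. (2008) obtain a linear minimax property. All these gains are constant factors. Faster rates arise when the number of periods $T$ grows and the regressors are drawn afresh each period (Cai and Yuan, 2011), but pooled smoothers already attain them.

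Many economic regressors differ widely across units and move little within a unit. We study this case and replace the best estimator in a two-step class by the minimax estimator, conditional on the regressors. There are three findings, for $q\ge2$ regressors confined to unit-specific balls of radius $\delta$.

First, for smoothness $s\ge q/2$ we determine the minimax rate as a function of $(n,T,\delta)$, away from one critical value of $n\delta^q$. The covariance can improve the risk by a power of $n$.

Second, in long panels with $s<1+q/2$, the rate depends on whether the balls overlap enough to percolate. With four regressors, bounded second derivatives and $T\ge n$, the risk is of order $n^{-2/3}$ just below the threshold and $n^{-1}$ just above it. The two-step estimators with their usual bandwidths do no better than $n^{-1/2}$ on either side.

Third, for Lipschitz functions in long panels we compute the gain among linear estimators exactly when $n\delta^q$ has a positive finite limit.

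Two earlier ideas are close to ours. Hall and Yatchew (2007) showed that data on derivatives reduce the effective dimension of a regression, and small within-unit movements act like such data. Jochmans and Weidner (2019) showed that connectivity governs the precision of fixed effects in linear regressions on networks. We know of no earlier result that ties a minimax regression rate or constant in a panel to percolation. The estimator is an instance of Donoho's (1994) general construction. Our contribution is the evaluation of its risk.

Section 2 defines the estimator, Section 3 gives its asymptotic risk, and Section 4 treats two examples. Proofs are in the Appendix.

## 2. The estimator

The model is

$$y_{it}=m(z_{it})+u_i+v_{it},\qquad z_{it}=x_i+\delta w_{it},\qquad i=1,\dots,n,\quad t=1,\dots,T, \tag{2.1}$$

with $z_{it}\in\mathbb R^q$. We call $x_i$ the *centre* of unit $i$ and the closed ball $B(x_i,\delta)$ its *range*. Only $(y_{it},z_{it})$ is observed. The errors of a unit have covariance $\Sigma=\sigma_v^2I_T+\sigma_u^2i_Ti_T'$, where $i_T$ is a vector of ones. The target is $m(z)$ at a fixed point $z$.

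Fix $s>0$ and put $\bar s=\lceil s\rceil-1$. Let $[g]_s$ be the largest Hölder constant, with exponent $s-\bar s$, of the derivatives of $g$ of order $\bar s$. Let $\|g\|_{(s)}$ be the maximum of $[g]_s$ and the sup norms of the derivatives of orders $0,\dots,\bar s$. Put $\mathcal F_s=\{g:\|g\|_{(s)}\le1\}$. With $Y$ the stacked responses and $Z$ the regressors, define

$$R_n=\inf_{a\in\mathbb R^{nT}}\ \sup_{m\in\mathcal F_s}E\big[(a'Y-m(z))^2\mid Z\big]. \tag{2.2}$$

This conditional criterion is also the one behind bias-aware inference (Armstrong and Kolesár, 2018).

For a function $g$, write $g_i=(g(z_{i1}),\dots,g(z_{iT}))'$, $\mathcal I_i(g)=g_i'\Sigma^{-1}g_i$ and $\mathcal I(g)=\sum_i\mathcal I_i(g)$. The estimator has two steps.

1. Find $g^*\in\mathcal F_s$ that maximizes $g(z)^2/\{1+\mathcal I(g)\}$. Up to scale, this is the convex problem of maximizing $g(z)$ subject to $\|g\|_{(s)}^2+\mathcal I(g)\le1$.
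2. Use $g^*$ as the kernel in generalized least squares. With $Y_i=(y_{i1},\dots,y_{iT})'$, set

$$\widehat m(z)=\frac{g^*(z)}{1+\mathcal I(g^*)}\sum_{i=1}^n g_i^{*\prime}\Sigma^{-1}Y_i. \tag{2.3}$$

**Proposition 2.1** (Donoho, 1994). *Under Assumption A1 below, $\widehat m(z)$ attains $R_n$, and*

$$R_n=\max_{g\in\mathcal F_s}\frac{g(z)^2}{1+\mathcal I(g)}=\max_{g\ne0}\frac{g(z)^2}{\|g\|_{(s)}^2+\mathcal I(g)}. \tag{2.4}$$

*If the errors are jointly normal given $Z$, every estimator has maximal conditional risk at least $0.8R_n$.*

Replacing $\sigma_u^2$ and $\sigma_v^2$ by arbitrary positive constants changes $\Sigma$ by bounded factors, uniformly in $T$. The rates below are therefore attained without knowing the variance components.

## 3. Asymptotic property

We let $n\to\infty$ under the following assumptions.

**A1.** Given $Z$, the error vectors of the units have mean zero and covariance $\Sigma$, and are uncorrelated across units. The constants $\sigma_u,\sigma_v>0$ are fixed.

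**A2.** The vectors $(x_i,w_{i1},\dots,w_{iT})$ are i.i.d. over $i$, and $x_i$ is independent of $(w_{it})_t$. It has a fixed bounded density $f$ that is continuous and positive at $z$.

**A3.** $|w_{it}|\le1$. Given $w_{i1},\dots,w_{i,t-1}$, the law of $w_{it}$ is at least $\kappa$ times the uniform law on the unit ball, for a fixed $\kappa>0$.

**A4.** $q\ge2$. The sequences $T=T_n\ge2$ and $\delta=\delta_n\in[0,1]$ are arbitrary.

Place unit balls at the points of a Poisson process of intensity $\lambda$ in $\mathbb R^q$. Let $\lambda_c\in(0,\infty)$ be the critical intensity above which their union has an unbounded component. The *passage time* $d(x,y)$ is the infimum, over paths from $x$ to $y$, of the length travelled outside the balls. The *time constant* is

$$\mu(\lambda)=\lim_{|x|\to\infty}d(0,x)/|x|\in[0,1].$$

It is positive exactly when $\lambda<\lambda_c$. For the panel, define

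$$\lambda_n=nf(z)\delta^q,\qquad h_*=n^{-1/(2s+q)},\qquad \Lambda=1+T\delta^2/h_*^2,$$

$$\psi_n=\frac1n+(nT)^{-\frac{2s}{2s+q}}+n^{-\frac{2s}{2s+q}}\,\Lambda^{-\frac{2s}{2s+q-2}}\,(1+\log\Lambda)^{1\{q=2\}}. \tag{3.1}$$

We write $R_n\asymp_p\rho_n$ when both $R_n/\rho_n$ and $\rho_n/R_n$ are $O_p(1)$.

**Theorem 3.1.** *Suppose that A1–A4 hold.*

*(i) If $\limsup\lambda_n<\lambda_c$, then for every $s>0$,*

$$R_n\asymp_p\psi_n+n^{-2s/(q+2\min(s,1))}.$$

*(ii) If $\liminf\lambda_n>\lambda_c$ and $s\ge q/2$, then $R_n\asymp_p\psi_n$.*

*(iii) If $\liminf\lambda_n>\lambda_c$, $\lambda_n$ is bounded, $s<q/2$ and $T\ge n^{2/q}$, then $R_n=O_p(\psi_n+n^{-2s/q})$. A lower bound of the same order holds with probability bounded away from zero.*

Four remarks follow.

(a) *The threshold.* Let $\lambda_n\to\lambda\in(0,\infty)$, and let $T$ be a large enough power of $n$ that $\psi_n\asymp1/n$. For every $s<1+q/2$, the exponent of the risk jumps from $2s/(q+2\min(s,1))$ to $\min(1,2s/q)$ as $\lambda$ crosses $\lambda_c$. Below the threshold, $m$ can be a staircase that is flat on every range and climbs in the gaps, so within-unit differences reveal nothing. Above it, chains of overlapping ranges connect a neighbourhood of $z$ to distant units, and their random effects can be averaged.

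(b) *Special cases.* For bounded $T$, or for $\delta=0$, $\psi_n$ has the cross-section order $n^{-2s/(2s+q)}$. For fixed $\delta>0$ it has order $n^{-1}+(nT)^{-2s/(2s+q)}$, the form found by Cai and Yuan (2011). Between these cases, when $\Lambda\ge2$ and $q\ge3$, the last term of (3.1) has order $(nT\delta^2)^{-2s/(2s+q-2)}$. This is a regression rate in dimension $q-2$.

(c) *Local estimators.* Suppose a linear estimator reproduces constants and uses only $N$ units. Its unit totals of weights sum to one, so its variance is at least $\sigma_u^2/N$. If $\delta$ and the bandwidths are $O(h_*)$, then $N=O_p(nh_*^q)$ for LLLS and for every estimator in the class of Su and Ullah (2007), which use compactly supported kernels. Their risk is then at least of order $n^{-2s/(2s+q)}$, however large $T$ is.

(d) *Scope.* The staircase is fitted to the realized regressors, as (2.2) allows. We claim no threshold for a risk that is averaged over $Z$ before it is maximized over $m$. The theorem also leaves open the rate at $\lambda_c$, and the supercritical rate for $s<q/2$ outside case (iii).

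For Lipschitz functions we can go from the rate to the constant. Let $\omega_q$ be the volume of the unit ball.

**Theorem 3.2.** *Suppose that A1–A4 hold, $s=1$, $\lambda_n\to\lambda\in(0,\infty)$ and $\Lambda\to\infty$. Then*

$$n^{2/(q+2)}R_n\ \xrightarrow{p}\ \frac q{q+2}\left\{\frac{(q+1)(q+2)\sigma_u^2}{q\,\omega_qf(z)}\right\}^{2/(q+2)}\mu(\lambda)^{2q/(q+2)}. \tag{3.2}$$

*If instead $\delta=0$ and $T\to\infty$, the same limit holds with $\mu(\lambda)$ replaced by $1$.*

Within-unit movement thus multiplies the risk by exactly $\mu(\lambda)^{2q/(q+2)}$. This includes the critical case, where the factor is zero. The condition $\Lambda\to\infty$ means $T/n^{4/(q(q+2))}\to\infty$.

## 4. Examples

First take $s=2$, the smoothness assumed by Su and Ullah (2007), and $T\ge n$. Theorem 3.1 gives the following orders for $R_n$.

| | $\delta=0$ | $\lambda_n\to\lambda\in(0,\lambda_c)$ | $\lambda_n\to\lambda>\lambda_c$ |
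|---|---|---|---|
| $q=3$ | $n^{-4/7}$ | $n^{-4/5}$ | $n^{-1}$ |
| $q=4$ | $n^{-1/2}$ | $n^{-2/3}$ | $n^{-1}$ |

The second example shows that percolation still matters when the ranges are unbounded. With normal movements, $\lambda_c$ enters the exponent itself.

**Theorem 4.1.** *Let $q=2$ and $s=1$, let A1 and A2 hold, and let the $w_{it}$ be i.i.d. $N(0,I_2)$. If $\log T/\log n\to\alpha\in(0,\infty)$ and $nf(z)\delta^2\log n\to\nu\in(0,\infty)$, then*

$$-\frac{\log R_n}{\log n}\ \xrightarrow{p}\ \max\left\{\frac12,\ \min\Big(1,\ \alpha-\frac{\lambda_c}{2\nu}\Big)\right\}.$$

## Appendix A

Take $z=0$ and put

$$r=n^{-1/q},\qquad J=nT\delta^2,\qquad h_0=(nT)^{-1/(2s+q)},\qquad h_1=h_*\Lambda^{-1/(2s+q-2)}.$$

Then $\psi_n=n^{-1}+h_0^{2s}+h_1^{2s}(1+\log\Lambda)^{1\{q=2\}}$. Constants $c,C$ do not depend on $n,T,\delta$ or $g$, but may depend on a prescribed failure probability. We write $\operatorname{av}_Q$ for the average over $Q$, and "w.p.a.1" for "with probability approaching one".

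Let $\bar g_i=T^{-1}\sum_tg(z_{it})$ and $W_i=\sum_t(g(z_{it})-\bar g_i)^2$. Then

$$\mathcal I_i(g)=\frac{W_i}{\sigma_v^2}+\frac{T\bar g_i^2}{\sigma_v^2+T\sigma_u^2},\qquad\text{so}\qquad W_i\le C\mathcal I_i,\quad \sum_tg(z_{it})^2\le CT\mathcal I_i. \tag{A.1}$$

If $\delta\to0$, the density of $z_{i1}$ is bounded above and below near $0$. The usual local polynomial estimator based on the first period then gives

$$R_n=O_p(h_*^{2s}). \tag{A.2}$$

### A.1. Proof of Proposition 2.1

Let $\Omega=I_n\otimes\Sigma$, and let $\mathbf g$ stack the $g_i$. The square root of the maximal risk of $a'Y$ equals

$$\max\{g(0)-a'(\mathbf g+\Omega^{1/2}\xi):\ \|g\|_{(s)}^2+|\xi|^2\le1\}.$$

The vectors $(g(0),\mathbf g+\Omega^{1/2}\xi)$ form a compact convex set, so the infimum over $a$ and the maximum can be exchanged. The inner infimum is $-\infty$ unless $\xi=-\Omega^{-1/2}\mathbf g$. This gives (2.4).

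At $m=g^*$ the risk is strictly convex in $a$. Its minimum is $R_n$, attained at the weights (2.3). Minimax weights exist and have risk at most $R_n$ at $g^*$, so they are these weights.

Under normality, the submodel $\{\theta g^*:|\theta|\le1\}$ is a bounded normal mean problem with linear minimax risk $R_n$. Its minimax risk is at least $R_n/1.25$ (Donoho et al., 1990). □

### A.2. Facts from percolation

**(P1)** The limit defining $\mu(\lambda)$ holds almost surely and in $L^1$, and $\mu(\lambda)>0$ if and only if $\lambda<\lambda_c$ (Gouéré and Théret, 2017, Theorems 1 and 2 and Section 1.3). The function $\mu$ is continuous on $(0,\infty)$ (Gouéré and Théret, 2022, Corollary 6).

**(P2)** Let $\lambda>\lambda_c$. Join the Poisson points in a cube of side $M$ when they are within distance $2$. With probability tending to one as $M\to\infty$, exactly one component has diameter at least $M/6$, and its diameter is at least $M/2$ (Penrose and Pisztora, 1996; Penrose, 2003, Chapter 10).

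**(P3)** Fix $p<1$ and a finite range of dependence. A random set of edges of $\mathbb Z^q$ with that range, containing each edge with probability close enough to one, can be coupled to contain the open edges of Bernoulli($p$) percolation (Liggett et al., 1997).

**(P4)** For $p$ near one, Bernoulli($p$) percolation has a unique infinite cluster $\mathcal C$, and $\Pr(0\in\mathcal C)\to1$ as $p\to1$. Let $\pi(k)$ be a site of $\mathcal C$ nearest to $k$. For neighbours $k,k'$, let $\Gamma_{kk'}$ be a shortest open path from $\pi(k)$ to $\pi(k')$. Then

$$\Pr\{\Gamma_{kk'}\not\subset B(k,t)\}\le Ce^{-ct}.$$

To see this, note that $|\pi(k)-k|$ has an exponential tail by the Peierls argument. By Antal and Pisztora (1996, Theorem 1.1), the probability that two sites at distance $D$ are connected, but by no open path shorter than $CD$, is at most $Ce^{-cD}$. Join $\pi(k)$ and $\pi(k')$ to $\pi(k'')$ for a site $k''$ at distance about $t$ from $k$, and take a union bound over their positions within $t/4$ of $k,k',k''$. This bounds the length of $\Gamma_{kk'}$ by $Ct$ outside an event of probability $Ce^{-ct}$.

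We also use the standard *Poisson comparison*. For each $\eta>0$ there is a fixed cube $\mathcal N$ centred at $0$ with the following property. On a suitable probability space, w.p.a.1, the centres in $\mathcal N$ contain a Poisson process on $\mathcal N$ of intensity $(1-\eta)nf(0)$ and are contained in one of intensity $(1+\eta)nf(0)$. This follows by randomizing the sample size and thinning.

### A.3. Lower bounds in Theorem 3.1

We insert test functions into (2.4). Let $\phi$ be smooth, equal to $1$ on $B(0,1/2)$ and zero outside $B(0,1)$.

*The term $\psi_n$.* For nonrandom $g$, A2 and (A.1) give

$$E\mathcal I(g)\le CnT\|g\|_2^2,\qquad E\mathcal I(g)\le Cn\|g\|_2^2+CJ\|\nabla g\|_2^2.$$

The second bound uses $W_i\le\sum_t(g(z_{it})-g(x_i))^2$. Note that $J\le h_1^{-(2s+q-2)}$.

The choice $g=1$ gives $R_n\ge c/n$. For $h=h_0$ and $h=h_1$, the function $g=h^s\phi(\cdot/h)$ has $\|g\|_{(s)}\le C$ and $E\mathcal I(g)\le C$. Hence $h^{2s}/R_n=O_p(1)$.

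For $q=2$, let $K=1+\lfloor\log_2(h_*/h_1)\rfloor\asymp1+\log\Lambda$ and take

$$g=h_1^s\sum_{j=0}^{K-1}\phi\big(\cdot/(2^jh_1)\big).$$

Then $g(0)=Kh_1^s$, $\|g\|_{(s)}\le C$ and $\|g\|_2\le Ch_1^sh_*$. The gradients of the summands live on disjoint annuli, so $\|\nabla g\|_2^2\le CKh_1^{2s}$. Thus $E\mathcal I(g)\le CK$ and $Kh_1^{2s}/R_n=O_p(1)$. In all cases, $\psi_n/R_n=O_p(1)$.

*The staircase.* Let $nf(0)\rho^q\to\lambda\in(0,\lambda_c)$ and $0<\mu'<\mu(\lambda)$. Let $d_\rho$ be the passage time for the balls $B(x_i,\rho)$. There is a $c_0>0$ such that, uniformly in $x$,

$$d_\rho(0,x)\ge\mu'\min(|x|,c_0)-O_p(r).$$

Indeed, stop a path when it first reaches distance $\min(|x|,c_0)$ from $0$. Until then, the balls it meets belong to a Poisson model of slightly higher intensity. By (P1), that model can be chosen with time constant above $\mu'$, and its passage times are at least $\mu'|x|-O_p(r)$.

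For $a\to0$ with $a/r\to\infty$, define

$$g_a(x)=(a-d_\rho(0,x))_+.$$

This function is 1-Lipschitz, equals $a$ at $0$, and is constant on each $B(x_i,\rho)$. Moreover, w.p.a.1,

$$g_a(x)\le\big(a+o_p(a)-\mu'|x|\big)_+\quad\text{for all }x. \tag{A.3}$$

For part (i), choose $\lambda\in(\limsup\lambda_n,\lambda_c)$, so that $\rho-\delta\ge cr$.

If $s\le1$, take $a=h_*$ and $g=a^{s-1}g_a$. Then $\|g\|_{(s)}\le1$, every $W_i$ vanishes, and $\mathcal I(g)=O_p(na^{q+2s})=O_p(1)$. Hence $h_*^{2s}/R_n=O_p(1)$.

If $1<s<1+q/2$, take $a=r^{1-2s/(q+2)}$. Let $g$ be $r^{s-1}g_a$ convolved with a fixed smooth density rescaled to $B(0,cr)$. Its derivatives of order $j\ge1$ are $O(r^{s-j})$, so $\|g\|_{(s)}\le C$. It is still constant on every range, so $\mathcal I(g)=O_p(nr^{2s-2}a^{q+2})=O_p(1)$. Finally, $g(0)^2\asymp r^{2s-2}a^2=n^{-2s/(q+2)}$.

If $s\ge1+q/2$, the extra term in (i) is at most $1/n$.

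*The term $n^{-2s/q}$ in (iii).* With probability bounded away from zero, no centre lies in $B(0,\delta+r)$. Then $g=r^s\phi(\cdot/r)$ has $\mathcal I(g)=0$, so $R_n\ge cr^{2s}$. □

### A.4. Three lemmas

Let $\mathcal G=\{g\in\mathcal F_s:\mathcal I(g)\le1\}$. By (2.4), $R_n\le\sup_{\mathcal G}g(0)^2$. We bound this supremum by controlling $g$ on small cubes and then linking the cubes through an infinite cluster. The first lemma uses localized Rademacher averages (Bartlett et al., 2005) to avoid logarithmic losses.

**Lemma A.1.** *Let $U_1,U_1',\dots,U_N,U_N'$ be independent and uniform on a cube $Q$ of side $a$. For each $\varepsilon>0$ there are $C$ and $N_0$ such that, for $N\ge N_0$, with probability at least $1-\varepsilon$, every $g$ with $[g]_s\le1$ satisfies*

*(a) $\operatorname{av}_Q|g|\le Ca^sN^{-s/q}+2N^{-1}\sum_l|g(U_l)|$;*

*(b) $\operatorname{av}_Q|g-\operatorname{av}_Qg|\le Ca^sN^{-s/q}+2N^{-1}\sum_l|g(U_l)-g(U_l')|$;*

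*(c) $N^{-1}\sum_l|g(U_l)|\le Ca^sN^{-s/q}+2\operatorname{av}_Q|g|$.*

**Proof.** Rescale so that $a=1$. Put $\epsilon_N=N^{-s/q}$ and $\mathcal H=\{g:[g]_s\le1,\ \|g\|_1\le A\epsilon_N\}$, where $A\ge1$. Let $\chi_l$ be independent random signs. Choose $\theta>0$ so that $1/\theta$ is an even integer and $s\theta<q/2$. We claim that

$$E\sup_{\mathcal H}\Big|N^{-1}\sum_l\chi_lg(U_l)\Big|\le CA\epsilon_N(A^{-\theta}+N^{-1/2}). \tag{A.4}$$

Let $\Pi_j$ be the orthogonal projection onto piecewise polynomials of degree at most $\bar s$ on dyadic cubes of side $2^{-j}$. Its kernel $K_j(x,y)$ is $O(2^{jq})$ and vanishes unless $x$ and $y$ share a cube. So $\Pi_j$ is uniformly bounded on $L^1$ and $L^\infty$, and $\|g-\Pi_jg\|_\infty\le C2^{-js}$.

Let $j_N$ be the largest $j$ with $2^{jq}\le N$. The remainder $g-\Pi_{j_N}g$ contributes at most $C\epsilon_N$ to (A.4). The polynomial $\Pi_0g$ contributes at most $CA\epsilon_NN^{-1/2}$.

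For $1\le j\le j_N$, the function $\Delta_j=\Pi_jg-\Pi_{j-1}g$ contributes $|\int\Delta_j\zeta_j|$, where $\zeta_j=N^{-1}\sum_l\chi_lK_j(\cdot,U_l)$. We have

$$\|\Delta_j\|_{1/(1-\theta)}\le\|\Delta_j\|_1^{1-\theta}\|\Delta_j\|_\infty^\theta\le C(A\epsilon_N)^{1-\theta}2^{-js\theta},\qquad E\|\zeta_j\|_{1/\theta}\le C(2^{jq}/N)^{1/2}.$$

The last bound follows from Khintchine's inequality and the moments of a binomial count with mean $N2^{-jq}\ge1$. Apply Hölder's inequality and sum over $j$. The last term dominates, giving $CA^{1-\theta}\epsilon_N$. This proves (A.4).

Now consider the deviations of the sample means of $|g(U)|$ and $|g(U)-g(U')|$ from their expectations. By symmetrization and contraction (Ledoux and Talagrand, 1991), their expected suprema over $\mathcal H$ are at most eight times (A.4). For large $A$ and $N$, both suprema are at most $A\epsilon_N/2$ with probability $1-\varepsilon$.

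Scaling $g$ down if necessary shows that the deviations are then at most $\max(A\epsilon_N,\|g\|_1)/2$ whenever $[g]_s\le1$. This gives (a) and (c). For (b), apply the bound to $g-\int g$ and use $E|g(U)-g(U')|\ge\|g-\int g\|_1$. □

By A3, the $w_{it}$ can be generated with independent coin flips of success probability $\kappa$, so that after a success $w_{it}$ is an independent uniform draw from the unit ball. Call $(z_{i,2j-1},z_{i,2j})$ a *fresh pair* if both flips succeed.

From here until the end of Section A.5 we use only fresh pairs of units in the smaller Poisson process. Extend that process beyond $\mathcal N$ with fictitious units. Inequalities involving $\mathcal I$ are asserted only inside $\mathcal N$, on the event where the Poisson comparison holds.

Given a mesh $b$, let $Q_k$ be the cube of side $b$ centred at $bk$, for $k\in\mathbb Z^q$. For any cube $Q$, let $Q^+$ be the concentric cube with three times the side. For an edge $e=\{k,k'\}$ with $k$ lexicographically first, put $Q_e=Q_k^+$. Let $\mathcal I_e$ be the sum of $\mathcal I_i(g)$ over units centred in $Q_e$. Then $\sum_e\mathcal I_e\le C$ on $\mathcal G$.

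**Lemma A.2.** *Suppose that $\Lambda>2$ and that one of the following cases holds:*

*(A) $s>1$ and $\lambda_n$ is bounded;*

*(B) $\liminf\lambda_n>\lambda_c$ and $\lambda_n$ is bounded;*

*(C) $\lambda_n\to\infty$.*

*Put $\beta=r^s$ in case (A) and $\beta=(nT)^{-s/q}$ otherwise. For each $\varepsilon_0>0$ there are a mesh $b$, cubes $S_k\subset Q_k$ and a set of good edges, none depending on $g$, with the following properties. We have $b\asymp r$ in (A) and (B), while $b\asymp\delta$ and $S_k=Q_k$ in (C). Whether $e$ is good depends only on the units centred in $Q_e$, and it is good with probability at least $1-\varepsilon_0$ for large $n$. For $g\in\mathcal G$, the averages $G_k=\operatorname{av}_{S_k}|g|$ satisfy, on every good edge with $Q_e\subset\mathcal N$,*

$$|G_k-G_{k'}|\le C\Big\{\beta+\Big(\frac{b^{2-q}\mathcal I_e}J\Big)^{1/2}\Big\},\qquad G_k+G_{k'}\le C\Big\{\beta+\Big(\frac{\mathcal I_e}{nb^q}\Big)^{1/2}\Big\}. \tag{A.5}$$

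**Proof.** *Case (A).* Take $b=Mr$ and $S_k=Q_k$. Fix finitely many interior points $\xi_j$ of $[-\frac12,\frac12]^q$ that determine polynomials $P$ of degree at most $\bar s$. The values $P(\xi_j)$ control $P$, and the partial derivatives at these points control $\nabla P$. By continuity, this remains true with a uniform constant when each point and each coordinate direction is moved by at most some small $\eta>0$.

Say that a unit has type $(j,l)$ if its centre is within $\eta b/2$ of $b(k+\xi_j)$ and it has at least $cT$ fresh pairs whose difference, divided by $\delta$, is within $\eta$ of the $l$th coordinate vector. For small $c$, the second requirement has probability bounded below, uniformly in $T\ge2$. The number of units of each type is therefore Poisson with mean at least $cM^q$. Call $e$ good if all types occur. Take $M$ so large that this has probability at least $1-\varepsilon_0$ and $\delta\le\eta b/2$.

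By (A.1), among the $cT$ pairs of such a unit there is one on which the squared difference of $g$ is at most $C\mathcal I_e/T$. There is also a point at which $g^2\le C\mathcal I_e$. Let $P$ be the Taylor polynomial of $g$ at $bk$. On $Q_e$ we have $|g-P|\le Cb^s$ and $|\nabla g-\nabla P|\le Cb^{s-1}$. The mean value theorem and the choice of $\eta$ give

$$\sup_{Q_e}|\nabla g|\le C\{b^{s-1}+(\mathcal I_e/(T\delta^2))^{1/2}\},\qquad \sup_{Q_e}|g|\le C(b^s+\mathcal I_e^{1/2}).$$

Since $nb^q=M^q$, (A.5) follows.

*Calibrated cubes.* In cases (B) and (C) we have $nT\delta^q\to\infty$. In (B) this holds because $\Lambda>2$ forces $T\to\infty$.

Let $Q$ be a cube of side $\asymp\delta$ contained in the ranges of a given nonempty set of at least $cn\delta^q$ units. W.p.a.1, these units have $N\ge c'nT\delta^q$ fresh pairs in $Q\times Q$. Given their number, the pairs are independent and uniform. Call $Q$ *calibrated* if this count and the conclusions of Lemma A.1 hold. The probability of this can be made arbitrarily close to one.

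Let $\mathcal I_Q$ be the sum of $\mathcal I_i$ over these units. On a calibrated cube, Cauchy–Schwarz and (A.1) give

$$\operatorname{av}_Q|g-\operatorname{av}_Qg|\le C\Big\{\beta+\Big(\frac{\delta^{2-q}\mathcal I_Q}J\Big)^{1/2}\Big\},\qquad \operatorname{av}_Q|g|\le C\Big\{\beta+\Big(\frac{\mathcal I_Q}{n\delta^q}\Big)^{1/2}\Big\}. \tag{A.6}$$

*Case (C).* Take $b=c\delta$, with $c$ so small that $Q_e$ has diameter at most $\delta$ and $Q_0^+\subset\mathcal N$. W.p.a.1, at least $c'n\delta^q$ units are centred in $Q_e$, and their ranges contain it. Call $e$ good if $Q_e$ is calibrated by these units. Then (A.6) implies (A.5).

*Case (B).* Fix $\lambda'\in(\lambda_c,\liminf\lambda_n)$. Choose $\eta$ in the Poisson comparison so small that the radius $\delta'$ defined by $(1-\eta)nf(0)\delta'^q=\lambda'$ satisfies $\delta'\le(1-c)\delta$. Join centres within distance $2\delta'$, and put $b=M\delta'$.

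Divide each $Q_k$ into equal *fine cubes* of side $\asymp\delta$, with side at most $(\delta-\delta')/(2\sqrt q)$. If a fine cube $S$ meets $B(x_i,\delta')$, then $S^+$ lies in the range of unit $i$.

If the graph in $Q_k$ has a component of diameter at least $b/2$, select a vertex of such a component by a fixed rule, and let $S_k$ be the fine cube containing it. Otherwise let $S_k$ be any fixed fine cube. Call $e=\{k,k'\}$ good if:

- the graphs in $Q_k$ and $Q_{k'}$ both have such components;
- the graph in $Q_e$ has only one component of diameter at least $b/2$;
- for each fine cube $S\subset Q_e$ meeting a ball $B(x_i,\delta')$ with $x_i\in Q_e$, the cube $S^+$ is calibrated by one such unit, selected by a fixed rule.

By (P2), the first two conditions hold with probability at least $1-\varepsilon_0/2$ for large $M$. Once $M$ is fixed, the number of fine cubes in $Q_e$ is bounded. The third condition can therefore be given probability at least $1-\varepsilon_0/2$.

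On a good edge, a polygonal path inside $Q_e$ and inside the $\delta'$-balls joins the two selected vertices. It yields a chain of boundedly many fine cubes from $S_k$ to $S_{k'}$. Consecutive cubes $S,S'$ both lie in the calibrated cube $S^+$, so

$$\big|\operatorname{av}_S|g|-\operatorname{av}_{S'}|g|\big|\le2\cdot3^q\operatorname{av}_{S^+}|g-\operatorname{av}_{S^+}g|.$$

Summing along the chain and using (A.6) proves the first bound in (A.5). The second follows from (A.6) on $S_k^+$ and $S_{k'}^+$. □

The next lemma reroutes a lattice inequality around the bad edges. The idea is related to the construction of finite-energy flows on percolation clusters by Grimmett et al. (1993). Put

$$\mathcal E(h,\ell)=\Big(\frac{\beta\ell}b\Big)^2+\frac1{n\ell^q}+\frac1J\int_h^{2\ell}t^{1-q}\,dt.$$

**Lemma A.3.** *Let $\varepsilon>0$. In Lemma A.2, take $\varepsilon_0$ small enough and suppose that $b\to0$. There are constants $\ell_0,H_0$ such that, for nonrandom $b\le h\le\ell\le\ell_0$ and large $n$, the following hold for all $g\in\mathcal G$ with probability at least $1-\varepsilon$.*

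*(a) If $h\ge H_0b$, then $g(0)^2\le C\{h^{2s}+\mathcal E(h,\ell)\}$.*

*(b) If $h=b$, then $G_0^2\le C\mathcal E(b,\ell)$.*

**Proof.** By (P3), the good edges contain a Bernoulli($p$) configuration with $p$ as close to one as we wish. Put $H=\lfloor h/b\rfloor$ and $H'=\lfloor\ell/b\rfloor$. For small $\ell_0$, (P4) and a union bound show that, w.p.a.1, all edges used below have $Q_e\subset\mathcal N$.

Let $A_j$ be the average of $G_{\pi(k)}$ over the box $|k|_\infty\le j$. For $j\le j'\le2j$, the $\ell^1$ Poincaré inequality on a box bounds $|A_j-A_{j'}|$ by $Cj^{1-q}$ times the sum of $|G_{\pi(k)}-G_{\pi(k')}|$ over neighbours in the larger box. Summing over dyadic $j$ gives

$$A_H\le A_{H'}+C\sum_{k\sim k'}F_k|G_{\pi(k)}-G_{\pi(k')}|,\qquad F_k=(H+|k|)^{1-q}1\{|k|_\infty\le H'\}. \tag{A.7}$$

Here $\|F\|_1\le C\ell/b$ and $b^{2-q}\|F\|_2^2\le C\int_h^{2\ell}t^{1-q}dt$.

Expand each difference in (A.7) along $\Gamma_{kk'}$. An open edge $e$ receives the weight

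$$\widetilde F_e=\sum_{k\sim k'}F_k1\{e\in\Gamma_{kk'}\},$$

which does not depend on $g$. By (P4) and Minkowski's inequality,

$$(E\widetilde F_e^2)^{1/2}\le C\sum_kF_k\exp\{-c\operatorname{dist}(k,e)\}.$$

Young's inequality then gives $E\|\widetilde F\|_1\le C\|F\|_1$ and $E\|\widetilde F\|_2^2\le C\|F\|_2^2$. By (A.5) and $\sum_e\mathcal I_e\le C$, the sum in (A.7) is at most

$$C\beta\|\widetilde F\|_1+C(b^{2-q}/J)^{1/2}\|\widetilde F\|_2.$$

To bound $A_{H'}$, move the weight $(2H'+1)^{-q}$ of each site $k$ to an open edge at $\pi(k)$. The same moment calculation applies to these weights. The second inequality in (A.5) then bounds $A_{H'}$ by $C\{\beta+(n\ell^q)^{-1/2}\}$ with high probability. By Markov's inequality, $A_H^2\le C\mathcal E(h,\ell)$ on all of $\mathcal G$ with probability at least $1-\varepsilon/2$.

For (b), $H=1$, and $G_0\le3^qA_1$ whenever $0\in\mathcal C$.

For (a), take $p$ so close to one that, with probability at least $1-\varepsilon/2$, half of the sites with $|k|_\infty\le H$ belong to $\mathcal C$. Then at least a quarter of the cubes $Q_k$ in this box contain a point at which $|g|\le4A_H$.

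Let $P$ be the Taylor polynomial of $g$ at $0$, and let $\|P\|$ be its sup norm on the union of all cubes in the box. On each cube, $P$ varies by at most $C\|P\|/H$. Hence

$$|P|\le4A_H+Ch^s+C\|P\|/H$$

on a quarter of that union. By the Remez inequality, the sup norm of a polynomial of bounded degree on a cube is at most a constant times its supremum on any subset with a quarter of the volume. For $H\ge H_0$, with $H_0$ depending only on $q$ and $s$, this gives $|g(0)|\le\|P\|\le C(A_H+h^s)$. □

### A.5. Upper bounds in Theorem 3.1

A sequence is $O_p(1)$ if every subsequence has a further subsequence that is. We may therefore assume that one of the cases considered below holds for all $n$.

If $\Lambda\le2$, then $\delta\to0$ and $\psi_n\asymp h_*^{2s}$, so (A.2) suffices. It also proves (i) for $s\le1$.

Now let $\Lambda>2$, so that $J\asymp nh_*^2\Lambda=h_1^{-(2s+q-2)}$. Put $\ell_1=\min(\ell_0,h_*\Lambda^{1/2})$. Then $\ell_1\ge h_*$ for large $n$. Whenever $h\ge ch_1$ and $h\le\ell\le\max(\ell_1,h)$,

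$$\frac1{n\ell_1^q}+\frac1J\int_h^{2\ell}t^{1-q}dt\le C\psi_n. \tag{A.8}$$

For the first term we used $\Lambda^{-q/2}\le\Lambda^{-2s/(2s+q-2)}$.

*Parts (i) and (iii).* Use case (A) for (i) and case (B) for (iii). Put

$$h=\max(h_0,h_1,H_0b)\le h_*,\qquad \ell_2=(n\beta^2/b^2)^{-1/(q+2)}.$$

Since $nb^q\asymp1$, we have $(\beta\ell_2/b)^2=(n\ell_2^q)^{-1}\asymp\beta^{2q/(q+2)}$. If $\ell_2\ge h_*$, Lemma A.3(a) with $\ell=\min(\ell_1,\ell_2)$ gives

$$R_n=O_p\big(\psi_n+r^{2s}+\beta^{2q/(q+2)}\big).$$

If $\ell_2<h_*$, the same bound follows from (A.2). In case (A) the last term is $n^{-2s/(q+2)}\ge r^{2s}$, which proves (i). In case (B) it is $(nT)^{-2s/(q+2)}$. This is at most $r^{2s}$ when $T\ge n^{2/q}$, which proves (iii).

*Part (ii).* We are in case (B) or (C), so $b\asymp\delta$. Since $s\ge q/2$,

$$r^{2s}\le1/n,\qquad \beta^2\le1/(nT),\qquad (\beta\ell_1/b)^2\le Ch_*^2\Lambda/J\le C/n.$$

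In case (B), and in case (C) with $\max(h_0,h_1)\ge H_0b$, apply Lemma A.3(a) with $h=\max(h_0,h_1,H_0b)$ and $\ell=\ell_1$. By (A.8), $R_n=O_p(\psi_n)$.

It remains to treat case (C) with $\max(h_0,h_1)<H_0b$. We first note that $\sup_{\mathcal G}G_0^2=O_p(\psi_n)$. If $b\to0$, this follows from Lemma A.3(b) with $\ell=\max(\ell_1,b)$ and (A.8). If $b$ is bounded away from zero, it follows from (A.6) on $Q_0^+$.

Let $S\subset Q_0$ be the cube of side $h_0/H_0$ centred at $0$. W.p.a.1, the units centred in $Q_0$ have $N\ge cnTh_0^q=ch_0^{-2s}$ fresh pairs $(U_l,U_l')$ in $S\times Q_0$. Given $N$, they are independent and uniform on $S\times Q_0$. By (A.1), $\sum_l(g(U_l)-g(U_l'))^2\le C$ on $\mathcal G$.

Use Taylor's theorem and the equivalence of norms on polynomials, then Lemma A.1(a) on $S$, and then Lemma A.1(c) on $Q_0$. With arbitrarily high probability, for all $g\in\mathcal G$,

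$$\begin{aligned}|g(0)|&\le C(h_0^s+\operatorname{av}_S|g|)\\&\le C\Big(h_0^s+N^{-1/2}+N^{-1}\sum_l|g(U_l')|\Big)\\&\le C(h_0^s+N^{-1/2}+N^{-s/q}+G_0).\end{aligned}$$

Since $N^{-s/q}\le N^{-1/2}\le Ch_0^s$, we obtain $R_n=O_p(\psi_n)$. □

### A.6. Proof of Theorem 3.2

Write $\mu=\mu(\lambda)$. Here $nh_*^{q+2}=1$, $\delta\asymp r=o(h_*)$ and $T\to\infty$. The measure that puts mass $h_*^2$ at each $x_i/h_*$ converges vaguely, in probability, to $f(0)$ times Lebesgue measure. For $\mu>0$,

$$\int(a-\mu|x|)_+^2dx=\frac{2\omega_qa^{q+2}}{(q+1)(q+2)\mu^q}.$$

Elementary maximization shows that the right side of (3.2) equals

$$V(\mu)=\sup_{a\ge0}\frac{a^2}{1+f(0)\sigma_u^{-2}\int(a-\mu|x|)_+^2dx},$$

with $V(0)=0$.

*Lower bound.* We may assume $\mu>0$. Use the staircase $g_{ah_*}$ with $\rho=\delta$ and fixed $a>0$. By (A.1) and (A.3),

$$\mathcal I(g_{ah_*})\le f(0)\sigma_u^{-2}\int(a-\mu'|x|)_+^2dx+o_p(1).$$

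Let $\mu'\uparrow\mu$ and optimize over $a$. This gives $R_n/h_*^2\ge V(\mu)-o_p(1)$.

*Upper bound.* We use countably many laws of large numbers, none of which involves $g$. By passing to subsequences, we may assume that they hold almost surely and fix an outcome. It suffices to consider a further subsequence along which $R_n/h_*^2\ge c>0$.

Let $g_n\in\mathcal F_1$ attain the first maximum in (2.4), with $g_n(0)\ge0$. The functions $\gamma_n(x)=g_n(h_*x)/h_*$ are 1-Lipschitz. If $\gamma_n(0)\to\infty$, then $\gamma_n/\gamma_n(0)\to1$ locally uniformly. This forces $\mathcal I(g_n)/\gamma_n(0)^2\to\infty$, which contradicts $R_n/h_*^2\ge c$. So $\gamma_n(0)$ is bounded, and hence so is $\mathcal I(g_n)$. Along a subsequence, $\gamma_n\to\gamma$ locally uniformly. By (A.1),

$$\liminf\mathcal I(g_n)\ge f(0)\sigma_u^{-2}\int\gamma^2.$$

It is enough to prove that $\gamma$ is $\mu$-Lipschitz. In that case $|\gamma(x)|\ge(\gamma(0)-\mu|x|)_+$, and so $\limsup R_n/h_*^2\le V(\mu)$.

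Fix a unit vector $\theta$, a ball $B$ and $\eta>0$. By (P1), there are an intensity slightly below $\lambda$ and a $K$ for which $Ed(0,K\theta)\le(\mu+\eta)K$. By dominated convergence, the expectation stays below $(\mu+2\eta)K$ if only balls centred in $B(0,K')$ are used, for some large $K'$.

Let $D(x)$ be the passage time from $x$ to $x+K\delta\theta$ using only the ranges centred in $B(x,K'\delta)$. Let $N(x)$ be the number of those ranges. In the smaller Poisson model, $D(x)/(K\delta)$ is bounded and stationary, with range of dependence $O(\delta)=o(h_*)$. Adding balls can only decrease it. Chebyshev's inequality therefore gives

$$\limsup\operatorname{av}_{h_*B}\frac{D}{K\delta}\le\mu+2\eta,\qquad \limsup\operatorname{av}_{h_*B}N\le C. \tag{A.9}$$

Fix $\eta'>0$, and call a unit *rough* if $g_n$ oscillates by more than $\eta'\delta$ on its range. Cover the unit ball by finitely many subsets of positive volume and diameter at most $\eta'/4$. Call a unit *well sampled* if each subset contains at least $cT$ of its $w_{it}$. For small $c$, A3 and $T\to\infty$ imply that all but $o(nh_*^q)$ of the units within distance $O(h_*)$ of $0$ are well sampled.

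A rough, well-sampled unit has two groups of $cT$ observations on which the values of $g_n$ differ by at least $\eta'\delta/2$. So it has $W_i\ge c'T\delta^2$. Since $\mathcal I(g_n)$ is bounded and $\Lambda\to\infty$, there are at most $C/(T\delta^2)=o(nh_*^q)$ such units. As $\delta^q\asymp1/n$, only a vanishing fraction of the points $x\in h_*B$ have a rough unit centred in $B(x,K'\delta)$.

At every other $x$,

$$|g_n(x+K\delta\theta)-g_n(x)|\le D(x)+\eta'\delta N(x).$$

To see this, follow any path and, on entering a range, jump to the last exit from it. Each range is then used at most once, and $g_n$ is 1-Lipschitz in between. At the exceptional points, the left side is at most $K\delta$.

The difference quotients of $\gamma_n$ with step $K\delta/h_*\to0$ converge weak-star to $\partial_\theta\gamma$. By (A.9),

$$|\operatorname{av}_B\partial_\theta\gamma|\le\mu+2\eta+C\eta'.$$

Let $\eta'\to0$ and then $\eta\to0$, and let $B$ and $\theta$ range over countable dense families. This gives $|\nabla\gamma|\le\mu$ almost everywhere, as required.

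If $\delta=0$ and $T\to\infty$, use $(ah_*-|x|)_+$ for the lower bound. For the upper bound, it suffices that $\gamma$ is 1-Lipschitz. □

### A.7. Proof of Theorem 4.1

For $\lambda>0$, define $\rho$ by $nf(0)\rho^2=\lambda$, and put $\alpha_\lambda=\alpha-\lambda/(2\nu)$. Then $T\exp\{-\rho^2/(2\delta^2)\}=n^{\alpha_\lambda+o(1)}$.

*Upper bound.* The first period gives $R_n=O_p(n^{-1/2})$, as in (A.2). Now let $\lambda>\lambda_c$ and suppose that $\alpha_\lambda>0$. The law of $\delta w_{it}$ is at least $\kappa_n$ times the uniform law on $B(0,\rho)$, where

$$\kappa_n=\frac{\rho^2}{2\delta^2}\exp\Big(-\frac{\rho^2}{2\delta^2}\Big).$$

Generate the draws with coin flips, as before. By Chernoff's bound, w.p.a.1 every unit has at least $T'=\lfloor\kappa_nT/2\rfloor=n^{\alpha_\lambda+o(1)}$ uniform draws. Keep only the first $T'$ of them, which cannot decrease $R_n$. The reduced panel satisfies A1–A4 with $(T',\rho)$ in place of $(T,\delta)$. Theorem 3.1(ii) gives $R_n=O_p(n^{-1}+(\log n)/T')$. Let $\lambda\downarrow\lambda_c$.

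*Lower bound.* We always have $R_n\ge c/n$. Let $\lambda<\lambda_c$, and take any $\vartheta$ with $\max(1/2,\alpha_\lambda)<\vartheta<1$, if one exists. Use the staircase $g_a$ with radius $\rho$ and $a^2=n^{-\vartheta}$.

W.p.a.1, $g_a$ is supported in $B(0,Ca)$ and $\max_{i,t}\delta|w_{it}|\le C\delta\sqrt{\log n}\le a$. So only the $O_p(na^2)$ units centred within $O(a)$ of $0$ contribute to $\mathcal I(g_a)$. For each of them,

$$|g_a(z_{it})-g_a(x_i)|\le(\delta|w_{it}|-\rho)_+,\qquad E(\delta|w_{it}|-\rho)_+^2\le2\delta^2e^{-\rho^2/(2\delta^2)}.$$

By (A.1),

$$\mathcal I(g_a)=O_p\big(na^4+a^2n^{\alpha_\lambda+o(1)}\big)=O_p(1).$$

Hence $n^{-\vartheta}/R_n=O_p(1)$. Let $\vartheta$ decrease to $\max(1/2,\alpha_\lambda)$, and then let $\lambda\uparrow\lambda_c$. □
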